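\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}

\title{A Quadratic Law for Best-Action Identification\\ in Two-Fidelity Minimax Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study best-action identification in minimax trees with a cheap but fallible critic and an expensive unbiased sampler. The known guarantee needs a bias envelope that holds at every node, and its benchmark does not prune. We show that the problem is governed by the cost $Z$ of the cheapest pruned certificate, which can be exponentially smaller than that benchmark. A two-fidelity form of proof-number search, 2FPN, recommends the best action at every budget beyond $\widetilde O(b^2Z^2)$, on any tree with branching at most $b$. On every instance, certifying a positive lead costs at least $Z$ up to depth and logarithmic factors, so 2FPN is within a square even of certifiers tailored to the instance. The exponent $2$ is optimal, and no polynomial bound is possible for the stopping time. When $Z$ is weighted by the critic's errors, the same upper bound holds with no envelope at all. For independent errors with Bhattacharyya coefficient $z$, we deduce that the optimal effective branching factor is $\max\{1,bz^2\}$ up to a factor $O(\log^2(e/z))$, and up to a constant for flipped labels. Finally, a critic that errs at a rate of order $b^{-1/2}$ suffices to solve every depth-$D$ win/loss game exactly at the best-case $\alpha$-$\beta$ cost $O(b^{D/2})$, and this order is optimal.
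\end{abstract}

\section{Introduction}
A planner with a learned critic can spend its budget in two ways. It can expand the game tree and read more cheap evaluations, or it can buy accurate rollouts at positions it has already reached. Chen and Chen \cite{chen} model this choice as best-action identification (BAI) with two oracles: a deterministic \emph{fast} oracle whose bias obeys a known envelope, and an unbiased \emph{slow} oracle available at every exposed node. Under a regularity assumption, their algorithm 2FFS stops at cost $O(D^2H^*)$, where $D$ is the depth and $H^*$ is a recursive reference complexity.

Two questions remain. The first is what the problem really costs. As \cite{chen} points out, $H^*$ is not a lower bound. It adds up costs over all children of an expanded node, although a player needs only one good move, so it ignores $\alpha$-$\beta$ pruning. The second is what a critic is worth when it has no valid envelope. A learned critic makes occasional large errors, and one violation of the envelope can make 2FFS stop with the wrong action. We answer both questions with one inequality.

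\paragraph{Contributions.}
Let $Z$ be the cost of the cheapest certificate for the best action. The certificate may prune and may use both oracles. Each of its nodes may also be weighted by how strongly the critic disbelieves the line leading to it.
\begin{itemize}
\item \emph{A quadratic upper bound.} Without knowing $Z$, our algorithm 2FPN recommends the best action at all budgets beyond $\widetilde O(b^2Z^2)$. There is no further depth factor and no regularity assumption. Given an upper bound on $Z$, it also stops (Theorem~\ref{thm:main}).
\item \emph{Instance optimality up to a square.} In the model of \cite{chen}, $Z$ is an information-theoretic lower bound for certifying a positive lead on every instance, up to depth and logarithmic factors (Theorem~\ref{thm:instance}). The square is necessary. Both $H^*$ and the stopping time of any $\delta$-correct algorithm can be exponential in $Z$ (Theorem~\ref{thm:limits}).
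\item \emph{Critics without an envelope.} The bound survives adversarial violations of a proxy envelope (Theorem~\ref{thm:proxy}). If win/loss labels are flipped independently with probability $p$, the optimal effective branching factor is $\Theta(1+pb)$ (Theorem~\ref{thm:branch}). Exact solving at cost $O(b^{D/2})$ is possible up to an error rate $\Theta(b^{-1/2})$ (Theorem~\ref{thm:exact}).
\end{itemize}

\paragraph{Related works.}
With perfect move ordering, $\alpha$-$\beta$ reads $\Theta(b^{D/2})$ leaves \cite{km}. Without a critic, the optimal randomized branching factor is about $b/2$ for large $b$ \cite{sw,santha}. Identification from noisy leaves has been studied at fixed confidence \cite{kk,nameki} and at fixed budget \cite{li}. Our descent rule is that of proof-number search \cite{allis}, which grew out of conspiracy numbers \cite{mcallester}. Monotone proof costs \cite{saffidine} and initialization by an evaluation function \cite{winands} are also known. We add reciprocal weights along lines and a rule for slow sampling, and prove that the resulting search is optimal in the senses above. Appendix~\ref{app:related} discusses further work.

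\section{Problem Setup and Preliminaries}
We recall the model of \cite{chen} and then define the complexity measure that replaces $H^*$.

\subsection{Minimax tree with two-fidelity oracles}
\paragraph{Tree.} Let $\mathcal T$ be a finite alternating minimax tree with \textsc{Max} root $r$, at most $b$ children per node, and all leaves at depth $D$. Payoffs lie in $[0,1]$. Write $V^*(v)$ for the minimax value and $h(v)$ for the remaining depth. The root has at least two children, called actions. The best action $a^*$ is unique and leads by $\Delta_*>0$. We call \textsc{Max} side $+$ and \textsc{Min} side $-$.

\paragraph{Oracles.} Expanding a node exposes its children. Exposing $v$ costs $1$ and reveals a fixed value $V_F(v)$. A known envelope $B$, with $B(0)=0$, guarantees
\[
V^*(v)\in I_v=[L_v,U_v]:=[V_F(v)-B(h(v)),\,V_F(v)+B(h(v))].
\]
We allow $B(h)=\infty$ for all $h\ge1$, and then say that there is \emph{no envelope}. A slow query at an exposed non-root node returns an independent $\sigma$-sub-Gaussian sample with mean $V^*(v)$. Its cost $c\ge1$ is rounded up to an integer, and $c=\infty$ means that it is not used.

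Let $\widehat V_{v,n}$ be the mean of the first $n$ samples at $v$. Fix radii $\beta_v(n)\to0$ such that the event
\[
\mathcal E_\delta=\{|\widehat V_{v,n}-V^*(v)|\le\beta_v(n)\text{ for all }v,n\}
\]
has probability at least $1-\delta$. By a union bound, one valid choice is
\begin{equation}\label{eq:radius}
\beta_v(n)=\sigma\sqrt{\tfrac2n\ln(4n^2|\mathcal T|/\delta)}.
\end{equation}
The price of separating $v$ from a threshold $\theta$ by sampling is
\[
\Gamma_v(\theta)=c\cdot\min\{n\ge1:2\beta_v(n)<|V^*(v)-\theta|\}.
\]
An algorithm is \emph{$\delta$-correct} if, on every instance, it stops with a wrong action with probability at most $\delta$.

\subsection{Weights, certificates, and pruned complexity}
\paragraph{Weights.} The user chooses weights $w_v(\theta)\in(0,\infty)$ that are nondecreasing in $\theta$ and can be computed once $v$ is exposed. Put $w_v^+=w_v$ and $w_v^-=1/w_v$. A small $w_v^s$ means that the critic favors side $s$. Examples are \emph{unit weights} $w_v\equiv1$, and $w_v(\theta)=e^{-\eta(V_F(v)-\theta)}$ with $\eta>0$. We assume nothing about the accuracy of the weights.

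\begin{definition}[Certificate]
An \emph{$s$-certificate} for $(v,\theta)$ is a subtree rooted at $v$ whose nodes $u$ all satisfy $s(V^*(u)-\theta)>0$. Each non-terminal node keeps one child if it belongs to side $s$, and all its children otherwise. A terminal node $u$ with $\theta\in I_u$ has price $\Gamma_u(\theta)$, and every other node has price $1$. The cost of the certificate is
\[
\sum_u\mathrm{price}(u)\prod_{x\in[v,u]}w_x^s(\theta),
\]
where $[v,u]$ is the path from $v$ to $u$, including both ends. Let $Z_v^s(\theta)$ be the least cost, or $\infty$ if there is no certificate.
\end{definition}

Let $\bigoplus^s$ denote a minimum over $\Ch(v)$ if $v$ belongs to side $s$, and a sum otherwise. Then $Z_v^s$ is finite exactly when $s(V^*(v)-\theta)>0$, and in that case
\begin{equation}\label{eq:Z}
Z_v^s=\begin{cases}
w_v^s,&\theta\notin I_v,\\
w_v^s\min\{\Gamma_v,\ 1+\bigoplus^s_uZ_u^s\},&\theta\in I_v.
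\end{cases}
\end{equation}
The recursion behind $H^*$ has a sum at every node, whereas Eq.~\eqref{eq:Z} has a minimum at every second level. Lowering $\theta$ preserves a $+$-certificate and raises none of its prices or weights. Hence $Z_v^+$ is nondecreasing in $\theta$, and likewise $Z_v^-$ is nonincreasing.

\begin{definition}[Pruned complexity]
For a margin $\gamma\in(0,\Delta_*)$, let
\begin{equation}\label{eq:Zgamma}
Z_\gamma=\inf_\theta\max\Bigl\{1,\ Z_{a^*}^+(\theta+\gamma),\ \max_{a\ne a^*}Z_a^-(\theta)\Bigr\}.
\end{equation}
\end{definition}

\section{2FPN Tree Search: Two-Fidelity Proof-Number Search}
Fix a threshold $\theta$. Each exposed node carries two \emph{proof numbers} $P_v^+,P_v^-$, which will be lower bounds on $Z_v^+,Z_v^-$, and a counter $j_v$. On exposure we set $j_v=1$ and
\[
P_v^+=\begin{cases}\infty,&U_v\le\theta,\\ w_v^+,&\text{otherwise},\end{cases}
\qquad
P_v^-=\begin{cases}\infty,&L_v\ge\theta,\\ w_v^-,&\text{otherwise}.\end{cases}
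\]
A node is \emph{open} if both numbers are finite, and \emph{closed} otherwise. Leaves are always closed. For an expanded node, define the backup $A_v^s=1+\bigoplus^s_uP_u^s$ and the update
\begin{equation}\label{eq:update}
P_v^s\gets\begin{cases}w_v^s\min\{j_v,A_v^s\},&A_v^s<\infty,\\ \infty,&A_v^s=\infty.\end{cases}
\end{equation}
The choice between the oracles follows one rule: pay for slow samples at $v$ until the counter reaches the larger of the two backups, and otherwise go deeper.

\begin{algorithm}[ht]
\caption{2FPN}\label{alg}
\begin{algorithmic}[1]
\Procedure{Step}{$v$}\Comment{$v$ is open}
 \If{$v$ is unexpanded or $j_v<\max\{A_v^+,A_v^-\}$}\Comment{local step}
  \State Expand $v$ if it is unexpanded
  \If{$n=j_v/c$ is a positive integer}
   \State Read the $n$th slow sample at $v$
   \State If $s(\widehat V_{v,n}-\theta)>\beta_v(n)$ for a side $s$, set $P_v^{-s}\gets\infty$ and \textbf{return}
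  \EndIf
  \State $j_v\gets j_v+1$
 \Else\Comment{recursive step}
  \State \Call{Step}{$u$} for a child $u$ minimizing $P_u^s$, where $v$ belongs to side $s$
 \EndIf
 \State Update $P_v^+$ and $P_v^-$ by Eq.~\eqref{eq:update}
\EndProcedure
\Procedure{Test}{$a,\theta,R$}
 \State Expose $a$ in a fresh search, and repeat \Call{Step}{$a$} while $\max\{P_a^+,P_a^-\}\le R$
 \State \textbf{return} yes if $P_a^+\le R$, and no otherwise
\EndProcedure
\Procedure{Identify}{$R$}
 \State $J\gets[0,1]$
 \Loop
  \State Run \Call{Test}{$a,\theta,R$} for every action $a$, with $\theta$ the midpoint of $J$
  \State If exactly one action answers yes, \textbf{return} it
  \State Keep the lower half of $J$ if none does, and the upper half otherwise
 \EndLoop
\EndProcedure
\end{algorithmic}
\end{algorithm}

A test need not find a certificate. It ends as soon as it has shown that one side has no cheap certificate. Every test is charged for all that it reads, but all tests read the same sample sequence at a given node, so one event $\mathcal E_\delta$ covers them all.

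With total budget $T$, 2FPN gives $T/(2i^2)$ to \textsc{Identify}$(2^i)$ for each $i\ge1$. Its recommendation $\hat a_T$ is the output of the finished copy with the largest index, or an arbitrary action if none has finished. A larger budget continues the same runs, so $T$ need not be known in advance.

\subsection{Theoretical results}
We begin with two invariants. The first is routine and is proved in Appendix~\ref{app:main}.

\begin{lemma}[Admissibility]\label{lem:adm}
Proof numbers never decrease, and \textsc{Step} never enters a closed node. On $\mathcal E_\delta$, we have $P_v^s\le Z_v^s(\theta)$ at all times.
\end{lemma}

\begin{lemma}[Product inequality]\label{lem:area}
Just before the $n$th call of \textsc{Step} at a node $v$, we have $P_v^+P_v^-\ge n$.
\end{lemma}
\begin{proof}
We induct on $h(v)$. Leaves are never entered. Just before the $n$th call, put $x=P_v^+/w_v^+$ and $y=P_v^-/w_v^-$. Then $x,y\ge1$, and $xy=P_v^+P_v^-$ because the weights are reciprocal. We count the local and recursive steps among the first $n$ calls separately.

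Suppose there are $j$ local steps. At the start of the last one, $j_v=j$. Either $v$ was unexpanded and $j=1$, or $j<A_v^s$ for some $s$. In both cases $P_v^s/w_v^s=j$ for some $s$ at that time. By monotonicity, $j\le\max\{x,y\}$.

At the start of any recursive step, both backups are at most $j_v$, so $A_v^s=P_v^s/w_v^s$. Hence $A_v^+\le x$ and $A_v^-\le y$ at all such times. Suppose $v$ is a \textsc{Max} node; the other case is symmetric. Let $t_u$ be the time of the last call to a child $u$, and let $t$ be the latest of these times. The selection rule gives $P_u^+(t_u)=A_v^+(t_u)-1\le x-1$. By induction, the number of recursive steps is at most
\[
\sum_uP_u^+(t_u)P_u^-(t_u)\le(x-1)\sum_uP_u^-(t)\le(x-1)(y-1),
\]
where the sums run over the children that were called. Therefore $n\le(x-1)(y-1)+\max\{x,y\}\le xy$.
\end{proof}

Geometrically, the work below $v$ packs into an $(x-1)\times(y-1)$ rectangle, and the slow samples at $v$ fit into the border that completes it to $x\times y$. This is why keeping both routes available costs no factor per level.

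\begin{theorem}[Quadratic upper bound]\label{thm:main}
Fix any instance and any weights. On $\mathcal E_\delta$, the following hold for every $\gamma\in(0,\Delta_*)$.
\begin{enumerate}
\item[(i)] For every $R>Z_\gamma$, \textsc{Identify}$(R)$ returns $a^*$ at cost at most $2b^2R^2\log_2(2/\gamma)$.
\item[(ii)] We have $\hat a_T=a^*$ for every $T\ge16\,b^2Z_\gamma^2\log_2^2(2Z_\gamma)\log_2(2/\gamma)$.
\end{enumerate}
\end{theorem}
\noindent\emph{Proof sketch.} By Lemma~\ref{lem:area}, one proof number exceeds $R$ within $R^2$ steps. By Lemma~\ref{lem:adm}, it is not that of a side with a certificate of cost at most $R$. Bisection then finds a separating threshold. Appendix~\ref{app:main} gives the details.

\medskip
Next we show that $Z_\gamma$ is intrinsic to the problem. Call an algorithm \emph{$(\gamma,\delta)$-sound} if, on every instance with the given tree and envelope, it has probability at most $\delta$ of stopping with an action that does not lead all others by more than $\gamma$. Any method that stops when valid confidence intervals are more than $\gamma$ apart is sound. The margin can be very small, since it enters our bound only through $\log(2/\gamma)$.

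\begin{theorem}[Instance optimality up to a square]\label{thm:instance}
Take unit weights, Gaussian slow samples of variance $\sigma^2$, the radii in Eq.~\eqref{eq:radius}, and $\delta\le1/8$. If some $(\gamma,\delta)$-sound algorithm stops with expected cost $C$ on an instance with $\Delta_*>\gamma$, then on that instance
\[
Z_\gamma=O\bigl(C\,(D\log b+\log C)\bigr).
\]
Consequently, with probability at least $1-\delta$, 2FPN recommends $a^*$ at every budget beyond $\widetilde O(b^2D^2C^2)$, where $\widetilde O$ hides logarithms of $b$, $D$, $C$ and $1/\gamma$.
\end{theorem}

The competing algorithm may be designed for this one instance. Conversely, an algorithm that is handed the certificates can check them at cost $O(b^2Z_\gamma)$ on $\mathcal E_\delta$. The proof, in Appendix~\ref{app:instance}, builds a random alternative instance that no single query is likely to reveal.

\begin{theorem}[Limits]\label{thm:limits}
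Let $m=2^k$ with $k\ge2$, let $b=2$ and $c>m^2$, and take unit weights.
\begin{enumerate}
\item[(i)] There is a family of instances with $Z_{1/2}=O(m\log m)$ such that every algorithm with budget $m^2/4$ errs with probability at least $1/4$ on one of them.
\item[(ii)] There is a family of instances with $Z_{1/4}=O(\log m)$ and $H^*\ge m$ such that, for $\delta\le1/8$, every $\delta$-correct algorithm spends more than $m/4$ with probability at least $1/2$ on one of them.
\end{enumerate}
\end{theorem}

Part (i) shows that the exponent $2$ is optimal, even for algorithms that know $Z_\gamma$. Part (ii) shows that Theorem~\ref{thm:main} cannot give a stopping rule unless some bound $R$ is supplied. Settling on the best action is polynomial in the certificate cost, while proving it best can be exponential. The proof is in Appendix~\ref{app:limits}.

\subsection{Guarantees for critics without a valid envelope}
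From now on there is no envelope, so the critic enters only through the weights.

\paragraph{Violated proxy envelope.} Let $\hat B$ be a nondecreasing proxy with $\hat B(0)=0$. In \cite{chen} it must dominate the true error everywhere. We instead set $w_v(\theta)$ to $1/(2b)$, $1$ or $2b$, according as $\theta$ lies below, inside or above the interval $V_F(v)\pm\hat B(h(v))$. Let $\hat Z_\gamma$ be the unit-weight complexity in which a terminal node $u$ has price $1$ if $|V^*(u)-\theta|>2\hat B(h(u))$, and price $\Gamma_u(\theta)$ otherwise. Like $H^*$, it does not depend on $V_F$.

\begin{theorem}\label{thm:proxy}
If $|V_F(v)-V^*(v)|>\hat B(h(v))$ for at most $k$ nodes on each root-to-leaf path, then $Z_\gamma\le(2b)^{2k}\hat Z_\gamma$.
\end{theorem}
The violations may be adversarial and arbitrarily large, and 2FPN does not need to know $k$.

\paragraph{Random errors.} Let $\mathcal T$ be the complete $b$-ary tree with arbitrary payoffs in $\{0,1\}$, and let $c=\infty$. Label a node $W$ if the player to move wins, and $L$ otherwise. Each internal node receives one independent evaluation, with law $\nu_W$ or $\nu_L$ according to its label. The two laws are known and mutually absolutely continuous, with Bhattacharyya coefficient $z=\int\sqrt{d\nu_W\,d\nu_L}$. If the critic reports the label flipped with probability $p$, then $z^2=4p(1-p)$.

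Let $C(D,\delta)$ be the least worst-case expected cost of a $\delta$-correct algorithm, where probabilities include the evaluations. The \emph{optimal effective branching factor} is $\Lambda^*=\sup_{\delta>0}\limsup_{D\to\infty}C(D,\delta)^{1/D}$.

\begin{theorem}[Effective branching factor]\label{thm:branch}
There is an absolute constant $\kappa>0$ such that
\[
\max\Bigl\{1,\frac{\kappa\,bz^2}{\ln^2(e/z)}\Bigr\}\le\Lambda^*\le\max\{1,bz^2\}.
\]
For flipped labels, $\Lambda^*\ge bz^2/32$.
\end{theorem}

\begin{theorem}[Exact solving]\label{thm:exact}
Fix $b,\nu_W,\nu_L$ with $bz^4<1$. There is an algorithm that returns a complete winning strategy for the winner of every action, never errs, and has expected cost $O(b^{D/2})$ on every game. For flipped labels this applies when $p(1-p)<1/(4\sqrt b)$, and no such algorithm exists when $p(1-p)>8/\sqrt b$.
\end{theorem}

\begin{remark}
For $b=35$ and $p=0.02$, Theorem~\ref{thm:branch} gives $\Lambda^*\le2.75$, well below $\sqrt b\approx5.92$. Ordering moves by the critic does not by itself give Theorem~\ref{thm:exact}. If winning moves are unique and ties are broken at random, each losing move precedes the winning one with probability $p$. The branching factor $\lambda$ of $\alpha$-$\beta$ then solves $\lambda^2=b+(b-1)p\lambda$, and exceeds $\sqrt b$ for every $p>0$.
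\end{remark}
These three theorems are proved in Appendices~\ref{app:proxy}--\ref{app:exact}. Remark~\ref{rmk:real} extends Theorem~\ref{thm:branch} to real payoffs.

\section{Conclusion}
The budget needed to identify the best action in a two-fidelity minimax tree is at most quadratic in the cost of its cheapest pruned certificate, and the exponent cannot be improved. The underlying inequality holds for arbitrary reciprocal weights. A pointwise bias envelope can therefore be replaced by one number, the critic's exponential loss along a certificate.

\paragraph{Follow-up work.} The exact value of $\Lambda^*$ remains open. It would also be useful to estimate the stopping parameter $R$ from solved positions, to train critics directly on the loss $Z$, and to treat chance nodes.

\appendix
\section{Further Related Works and Limitations}\label{app:related}
\paragraph{Certificates and priced information.} Lemma~\ref{lem:area} is a relative of the classical bound on decision-tree depth by the product of the two certificate complexities \cite{bi}. That bound uses worst-case certificates over all inputs, whereas Theorem~\ref{thm:main} uses those of the given instance. The case of the lemma with unit weights and no sampling is elementary and may be folklore. Competing with the cheapest certificate is the subject of priced information \cite{charikar}, and unknown prices are studied in \cite{nqr}. In those works the queries are to input variables rather than internal nodes.

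\paragraph{Search with fallible guidance.} Levin tree search bounds single-agent search cost by a policy's loss on a solution path \cite{orseau}. Theorem~\ref{thm:main} is a two-player counterpart for value critics. Products of likelihood ratios along paths, and their square roots, are standard tools in sequential decoding \cite{arikan} and path detection \cite{maze}. Work on lookahead pathology shows that minimax and UCT can degrade with more search \cite{pearl,nr}. Biased evaluators have also been studied recently in trees without an opponent \cite{qian,canopy}. The hard distribution and the shrinking step in Appendix~\ref{app:branch} are due to \cite{sw,santha}; our addition there is the embedding into a noisy critic.

\paragraph{Limitations.} Our results are theoretical, and we report no experiments. The bound $Z_\gamma^2$ can exceed $H^*$. When the envelope is valid, one gets the better of the two guarantees by running 2FFS alongside 2FPN and deferring to it once it stops. Theorem~\ref{thm:instance} needs a positive margin. For example, let each of two actions be a maximum over $m$ leaves, with a single payoff $1$ among the $2m$ leaves and all others $0$. A tailored algorithm proves that its action is at least tied by following one path, but an algorithm that does not know the path needs $\Omega(m)$ queries to choose reliably.

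\section{Missing Proofs and Further Technical Details}
\subsection{Proofs of Lemma~\ref{lem:adm} and Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}[Proof of Lemma~\ref{lem:adm}]
Counters never decrease, and minima and sums are monotone. The first update at $v$ gives at least $w_v^s$, because $j_v,A_v^s\ge1$. Closing a node by sampling raises one number and leaves the other unchanged. Monotonicity follows by induction on $h(v)$.

In a recursive step at a node of side $s$, both backups are finite. The selected child has $P_u^s=A_v^s-1$ and $P_u^{-s}\le A_v^{-s}-1$, so it is open.

For the last claim, we induct on $h(v)$ and may assume $s(V^*(v)-\theta)>0$. On exposure, $P_v^s=w_v^s\le Z_v^s$. If $\theta\notin I_v$, then $v$ is closed and nothing changes afterwards. Suppose $\theta\in I_v$. On $\mathcal E_\delta$, sampling never sets $P_v^s=\infty$. It closes $v$ at the latest in the local step with $j_v=\Gamma_v$, before the counter is increased. So $j_v\le\Gamma_v$ at all times. By induction, $A_v^s\le1+\bigoplus^s_uZ_u^s<\infty$. Comparing Eqs.~\eqref{eq:Z} and \eqref{eq:update} gives $P_v^s\le Z_v^s$.
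\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:area}, a test calls \textsc{Step}$(a)$ at most $R^2$ times. Each call ends in one local step and expands at most one node. The slow cost at a node is at most its number of local steps. A test therefore costs at most $1+(b+1)R^2\le2bR^2$, and a bisection round at most $2b^2R^2$.

By Lemma~\ref{lem:adm}, the test answers yes if $Z_a^+(\theta)\le R$. If $Z_a^-(\theta)\le R$, it can end only with $P_a^+>R$, so it answers no.

Since $R>Z_\gamma$, there are $\theta_1$ and $\theta_2=\theta_1+\gamma$ in $[0,1]$ with $Z_{a^*}^+(\theta_2)\le R$ and $Z_a^-(\theta_1)\le R$ for all $a\ne a^*$. By monotonicity in $\theta$, the action $a^*$ answers yes whenever $\theta\le\theta_2$, and all other actions answer no whenever $\theta\ge\theta_1$. Every $\theta$ satisfies one of these conditions, so a unique yes comes from $a^*$. If there is no yes then $\theta>\theta_2$, and if there are several then $\theta<\theta_1$. Thus $J$ always contains $[\theta_1,\theta_2]$, and there are at most $\log_2(2/\gamma)$ rounds. This proves (i).

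Let $i$ be least with $2^i>Z_\gamma$, so that $2^i\le2Z_\gamma$. Under the budget in (ii), copy $i$ finishes by (i). Every finished copy of index at least $i$ returns $a^*$, which proves (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:instance}}\label{app:instance}
Put $\ell=\ln(1/\delta)\ge3\ln2$, $d_v(\theta)=(V^*(v)-\theta)^2/(2\sigma^2)$, and $G_v=c\max\{1,\ell/d_v\}$. Define $Y_v^s(\theta)$ like $Z_v^s(\theta)$, but with $G_v$ in place of $\Gamma_v$ and with price $0$ at non-terminal nodes. When finite, $Y_v^s$ equals $1$ if $\theta\notin I_v$, and $\min\{G_v,\bigoplus^s_uY_u^s\}$ otherwise. Define $Y=Y_\gamma$ as in Eq.~\eqref{eq:Zgamma}. We show that $C\ge Y/4$ and then compare $Z_\gamma$ with $Y$.

\emph{A threshold that is hard on both sides.} Each $Y_v^s$ is upper semicontinuous in $\theta$. Indeed, it is a minimum over finitely many subtrees, each valid on an open set of thresholds, and each terminal price equals $1$ on an open set and the continuous function $G_u\ge1$ elsewhere. Hence
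\[
O_1=\{\theta:Y_{a^*}^+(\theta+\gamma)<Y\},\qquad O_2=\{\theta:\max_{a\ne a^*}Y_a^-(\theta)<Y\}
\]
are open. They are disjoint by the definition of $Y$. The left end of $[V^*(a^*)-\Delta_*,\,V^*(a^*)-\gamma]$ is not in $O_2$, and its right end is not in $O_1$. By connectedness, some $\theta$ in this interval lies in neither set. Fix it, together with an action $a\ne a^*$, so that $Y_{a^*}^+(\theta+\gamma)\ge Y$ and $Y_a^-(\theta)\ge Y$.

\emph{A random alternative.} Nodes in the subtree of $a^*$ have side $s=+$ and \emph{target} $\theta+\gamma$. Nodes in the subtree of $a$ have side $s=-$ and target $\theta$. Below, $Y_v,G_v,d_v$ are evaluated at the side and target of $v$. Build a random set $\mathcal A$ from the top down:
\begin{itemize}
\item Include each of $a^*,a$ whose $Y$-value is finite. Otherwise its value already equals its target.
\item At an included node belonging to side $s$, include every child with $Y_u<\infty$.
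\item At an included node of the opponent, all children have $Y_u<\infty$. Include one, with probability proportional to $Y_u$.
\end{itemize}
Change the payoff of every leaf in $\mathcal A$ to its target. By induction from the leaves, every node of $\mathcal A$ now has its target as its value, and no other non-root value changes. Call $v$ \emph{settled} if its target is outside $I_v$. At settled nodes of $\mathcal A$, change $V_F$ to the target too. The new instance obeys the envelope, and in it $a^*$ leads $a$ by exactly $\gamma$. So the algorithm returns $a^*$ there with probability at most $\delta$.

Call $v$ \emph{accessible} if none of its strict ancestors is settled. Then
\begin{equation}\label{eq:flow}
\Pp(v\in\mathcal A)\le Y_v/Y\qquad\text{for accessible }v.
\end{equation}
This holds at $a^*$ and $a$. It passes from an unsettled node $v$ with $Y_v<\infty$ to its children, because $Y_v\le\min_uY_u$ at nodes of side $s$ and $Y_v\le\sum_uY_u$ at the others.

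\emph{Change of measure.} Run the algorithm on the original instance, independently of $\mathcal A$. A \emph{hit} is a query that exposes a settled node of $\mathcal A$, or samples a node of $\mathcal A$ with $d_v>\ell$. Up to and including the first hit, only accessible nodes of $\mathcal A$ are queried, and only unsettled ones are sampled. Let $K$ be the sum of $d_v$ over all samples taken in $\mathcal A$ before the first hit.

Condition on the run and apply Eq.~\eqref{eq:flow}. Exposing an accessible settled node costs $1$ and is a hit with probability at most $1/Y$. A sample at an accessible unsettled node costs $c$. If $d_v>\ell$, it is a hit with probability at most $c/Y$. Otherwise it adds at most $d_vG_v/Y=c\ell/Y$ to $K$ in expectation. Hence $\Pp(\text{hit})+\E K/\ell\le C/Y$. Fix a realization of $\mathcal A$ for which this inequality holds, and suppose $C<Y/4$.

Abort the algorithm just before a hit, and let $E$ be the event that it returns $a^*$ without aborting. Then $E$ has probability at least $1-\frac18-\frac14=\frac58$ on the original instance and at most $\delta$ on the alternative. The aborted algorithm sees the same fast values on both. The change-of-measure inequality \cite[Lemma 1]{kcg} states that the expected sum of the per-sample divergences is at least the binary relative entropy $\mathrm{kl}$ between the two probabilities of $E$. We apply it to runs truncated at a finite cost and pass to the limit. Since $\mathrm{kl}(x,y)\ge x\ln(1/y)-\ln2$,
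\[
\ell/4>\E K\ge\tfrac58\ell-\ln2.
\]
This contradicts $\ell\ge3\ln2$. So $C\ge Y/4$.

\emph{Comparing $Z_\gamma$ with $Y$.} Choose a threshold and certificates of $Y$-cost at most $2Y$ each. Each certificate has at most $2Y$ terminal nodes, and so at most $2DY$ other nodes. At a sampled terminal node put $x=4/d_v$, so that $x\le4G_v/\ell\le4Y$. By Eq.~\eqref{eq:radius}, $\Gamma_v/c$ is the least $n$ with $n>x\ln(4n^2|\mathcal T|/\delta)$. This is $O(1+x\ln(|\mathcal T|(2+x)/\delta))$, and so $\Gamma_v=O(G_v\log(|\mathcal T|Y))$. As $|\mathcal T|\le b^{D+1}$, we get $Z_\gamma=O(Y(D\log b+\log Y))$. Theorem~\ref{thm:main}(ii) gives the last claim. \qed

\subsection{Proof of Theorem~\ref{thm:limits}}\label{app:limits}
We use the following standard observation here and in Appendix~\ref{app:branch}.

\begin{lemma}\label{lem:needle}
One of $m$ cells is marked uniformly at random. Suppose a procedure's behavior does not depend on the mark until it reads the marked cell. Then its expected number of reads is at least $\frac{m+1}2$ times the probability that it reads the marked cell.
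\end{lemma}
\begin{proof}
Condition on all other randomness. The procedure follows a fixed list of $j\le m$ cells until it meets the mark, which happens with probability $j/m$. Its expected number of reads is at least $\frac1m\sum_{i\le j}i+\frac{m-j}mj=\frac jm\cdot\frac{2m-j+1}2\ge\frac jm\cdot\frac{m+1}2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
Set $V_F=1/2$ and $B=1/2$ at internal nodes. A block of $2k$ alternating levels, in which one player has two moves and the other has one, computes a maximum or a minimum of $m$ inputs. No slow sample is affordable within the costs considered.

(i) There are two actions. Each is a minimum over $m$ rows, and each row is a maximum over $m$ leaves. Put one payoff $1$ at a uniformly random position in each of the $2m$ rows, and $0$ elsewhere. Then erase the $1$ in a uniformly random row. The action containing that row has value $0$ and a certificate with $O(m)$ nodes. The other has value $1$ and a certificate with $O(mk)$ nodes.

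Run the algorithm with budget $T$ on the array before erasure. By Lemma~\ref{lem:needle}, it finds at most $2T/m$ ones in expectation. It therefore reads the cell to be erased with probability at most $T/m^2$, and otherwise its run after erasure is identical. Its output before erasure is independent of the erased row. So it succeeds with probability at most $1/2+T/m^2\le3/4$.

(ii) The first action is a maximum over $m$ leaves, with one payoff $1$ at a uniformly random position and $0$ elsewhere. The second is a path ending in payoff $1/2$. Both have certificates that are paths, so $Z_{1/4}=O(k)$. All effective gaps in \cite{chen} are at most $1<4B$. Its recursion therefore pays at least $c$ to stop at an internal node, and otherwise exposes all $m$ leaves. Hence $H^*\ge m$.

If the $1$ is erased, the second action is best. By coupling with that instance, the algorithm returns the first action at cost at most $m/4$ with probability at most $\delta+1/4$. It returns the second with probability at most $\delta$. So it spends more than $m/4$ with probability at least $3/4-2\delta\ge1/2$.
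\end{proof}

\subsection{Proof of Theorem~\ref{thm:proxy}}\label{app:proxy}
Take an $s$-certificate priced as in $\hat Z$. Extend each terminal node $u$ with $|V^*(u)-\theta|>2\hat B(h(u))$ down to the leaves by optimal play of side $s$. Every node of this extension satisfies the same inequality, since its value is no worse for $s$ and its proxy radius is no larger.

Give nominal weight $1/(2b)$ to the nodes of the extensions, including their roots, and nominal weight $1$ to all other nodes. Where the proxy holds, $w^s$ is at most the nominal weight. Where it fails, $w^s$ is at most $(2b)^2$ times the nominal weight. Every path product is thus at most $(2b)^{2k}$ times its nominal value. The nominal cost of an extension is at most $\sum_{d\ge0}b^d(2b)^{-d-1}\le1$, which is the price it replaces. \qed

\subsection{Proof of Theorem~\ref{thm:branch}}\label{app:branch}
\emph{Upper bound.} At an internal node, give the side to move the weight $(d\nu_L/d\nu_W)^\eta$, evaluated at $V_F(v)$, with $\eta=1/2$. Leaves get weight $1$. Under either label, the weight of the side that wins an internal node has mean $z$.

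If side $s$ wins at $v$, let $\Sigma_v$ be the full strategy tree in which $s$ always plays its first winning move. It does not depend on the evaluations, and it has at most $b^{(d+1)/2}$ nodes at depth $d$. For $\theta\in(0,1)$,
\begin{equation}\label{eq:M}
Z_v:=Z_v^s(\theta)\le\sum_{d=0}^{h(v)}M_d,\qquad M_d=\sum_{u\in\Sigma_v\text{ at depth }d}\ \prod_{x\in[v,u]}w_x^s.
\end{equation}
By independence along each path, $\E M_d\le b^{(d+1)/2}z^d$. With $\Lambda=\max\{1,bz^2\}$, this gives $\E\sum_aZ_a\le b^{3/2}D\Lambda^{D/2}$. Take $R=b^{3/2}D\Lambda^{D/2}/\delta$ and $\gamma=1/2$. By Markov's inequality, $Z_\gamma<R$ with probability at least $1-\delta$. Run \textsc{Identify}$(R)$ and cut it off at the cost bound of Theorem~\ref{thm:main}(i). No slow samples are used, so $\mathcal E_\delta$ is not needed. Thus $C(D,\delta)\le4b^5D^2\Lambda^D/\delta^2$.

\emph{Lower bound.} Clearly $\Lambda^*\ge1$. Suppose that $\nu_W\ge a_W\nu$ and $\nu_L\ge a_L\nu$ for a probability measure $\nu$. We prove
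\begin{equation}\label{eq:low}
\Lambda^*\ge ba_Wa_L/8.
\end{equation}
Put $m=\lfloor ba_Wa_L/4\rfloor$. The claim is trivial if $m\le1$, so assume $m\ge2$. We embed an $m$-ary game about which the critic says nothing.

Generate labels from the top down as follows: all children of an $L$ node are $W$, and a $W$ node has exactly one $L$ child, chosen uniformly. Let $\mathcal G_h^x$ be the resulting joint law of leaf labels and evaluations on the $b$-ary tree of height $h$ with root label $x$.

A \emph{template} specifies all internal evaluations, a complete $m$-ary subtree with the same root, and the labels of all leaves outside that subtree. Given a law $\mathcal K_h$ on templates, let $\mathcal F_h^x$ be the law obtained by drawing a template and filling its $m$-ary subtree independently by the same top-down rule, with root label $x$. We claim that there is a law $\mathcal K_h$, not depending on $x$, with
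\begin{equation}\label{eq:embed}
\mathcal G_h^W\ge\tfrac mb\,\mathcal F_h^W,\qquad\mathcal G_h^L\ge\tfrac{a_L}2\,\mathcal F_h^L.
\end{equation}
For $h=0$ the template is one unfilled leaf. For the inductive step, put $g=m/b$ and write $\mathcal G_{h-1}^W=g\mathcal F_{h-1}^W+(1-g)\mathcal O$ for a probability measure $\mathcal O$. For a set $S$ of children, let $q(S)=g^{|S|}(1-g)^{b-|S|}$, and let $\pi=\sum_{|S|\ge m}q(S)$. A binomial law with integer mean has that mean as its median \cite{kb}, so $\pi\ge1/2$.

Define $\mathcal K_h$ as follows. Draw the root evaluation from $\nu$. Draw $S$ with probability $q(S)/\pi$ among sets of size at least $m$. A uniformly random $m$-subset of $S$ receives independent templates from $\mathcal K_{h-1}$. The rest of $S$ receives independent draws from $\mathcal F_{h-1}^W$, and the children outside $S$ receive independent draws from $\mathcal O$.

Under $\mathcal G_h^L$ the children are independent draws from $\mathcal G_{h-1}^W$. Expanding this product and keeping the terms with $|S|\ge m$ gives $\mathcal G_h^L\ge a_L\pi\mathcal F_h^L$. For root label $W$, consider the product law in which child $i\in S$ has law $\mathcal F_{h-1}^L$, the rest of $S$ has law $\mathcal F_{h-1}^W$, and the other children have law $\mathcal O$. By induction, its coefficient in the expansion of $\mathcal G_h^W$ is at least $\frac1b\cdot\frac{a_L}2\cdot\frac{q(S)}g=\frac{a_Lq(S)}{2m}$. Its coefficient in $\mathcal F_h^W$ is $\frac{q(S)}{\pi|S|}\le\frac{2q(S)}m$. Including the root evaluation gives $\mathcal G_h^W\ge\frac{a_Wa_L}4\mathcal F_h^W$. This proves Eq.~\eqref{eq:embed}.

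All children that hang off the embedded subtree are $W$, so embedded nodes have the same label in both trees. Under $\mathcal G_D^W$ the best action is the unique $L$ child of the root. Take a $\delta$-correct algorithm with $\delta=m/(4b)$ and worst-case expected cost $C$. Drawing a template and simulating this algorithm gives a procedure that reads only leaves of the $m$-ary game. By Eq.~\eqref{eq:embed}, it finds the $L$ child of the root with error at most $1/4$, and it reads at most $Cb/m$ leaves in expectation.

Such a procedure for height $h\ge2$ yields one for height $h-1$ with the same error. Attach $m$ virtual leaves below each real leaf and mark one uniformly. Label the unmarked ones $W$, and give the marked one the opposite label to its parent. The real leaf is read only when the marked leaf is. By Lemma~\ref{lem:needle}, the expected number of reads falls by a factor of at least $(m+1)/2$. At height $1$, a run that reads nothing errs with probability at least $1/2$, so at least $1/2$ a read is needed in expectation. Hence
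\[
C\ge\frac m{2b}\Bigl(\frac{m+1}2\Bigr)^{D-1},
\]
which gives Eq.~\eqref{eq:low}.

\emph{Choosing $\nu$.} For flipped labels, let $\nu$ be the point mass on the report $L$. Then $a_Wa_L=p(1-p)=z^2/4$. In general, let $z_j$ be the mass of the measure $\sqrt{d\nu_W\,d\nu_L}$ on the set $\{j\le\ln(d\nu_W/d\nu_L)<j+1\}$, and let $\nu$ be its normalized restriction to that set. We may take $a_W=e^{j/2}z_j$ and $a_L=e^{-(j+1)/2}z_j$. Both are at most $1$, so $z_j\le e^{(1-|j|)/2}$. Since $\sum_jz_j=z$, the indices with $|j|=O(\ln(e/z))$ carry at least $z/2$. One of them has $z_j=\Omega(z/\ln(e/z))$, and for it $a_Wa_L=e^{-1/2}z_j^2$. \qed

\begin{remark}[Real payoffs]\label{rmk:real}
Suppose payoffs lie in $[0,1]$, a bound $\Delta\le\Delta_*$ is known, and the errors $V_F-V^*$ are independent, centered and $\varsigma$-sub-Gaussian. For $g<\Delta/2$, take $\gamma=\Delta-2g$ and $w_v(\theta)=e^{-g(V_F(v)-\theta)/\varsigma^2}$. At the threshold $\theta=V^*(a^*)-g-\gamma$ in Eq.~\eqref{eq:Zgamma}, optimal play keeps a margin of at least $g$ in every certificate, so each weight has mean at most $e^{-g^2/(2\varsigma^2)}$. Letting $g\to\Delta/2$ in the argument above gives branching factor at most $\max\{1,be^{-\Delta^2/(4\varsigma^2)}\}$. This is $\max\{1,bz^2\}$ for Gaussian errors on payoffs $\{0,\Delta\}$, where the lower bound applies.
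\end{remark}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
The negative claim follows from Theorem~\ref{thm:branch}, since $\Lambda^*\ge bp(1-p)/8>\sqrt b$. For the positive claim, constants may depend on $b,\nu_W,\nu_L$.

\emph{Second moment.} Let $\mu(\eta)$ be the larger of $\int d\nu_W^{1-\eta}d\nu_L^\eta$ and $\int d\nu_L^{1-\eta}d\nu_W^\eta$. It is continuous and $\mu(1/2)=z$. Since $\nu_W\ne\nu_L$, H\"older's inequality gives $\mu<1$ on $(0,1)$. Use the weights of Appendix~\ref{app:branch} with some $\eta<1/2$ for which $b\mu(\eta)^2<\sqrt b$.

In Eq.~\eqref{eq:M}, there are $O(b^{i/2}b^{d-i})$ pairs of depth-$d$ nodes whose last common ancestor has depth $i$. Each contributes $O(\mu(2\eta)^i\mu(\eta)^{2(d-i)})$ to $\E M_d^2$. So
\[
\E M_d^2=O\bigl((d+1)\max\{\sqrt b\,\mu(2\eta),\,b\mu(\eta)^2\}^d\bigr).
\]
Both terms in the maximum are below $\sqrt b$. By Cauchy--Schwarz, $\E Z_v^2=O(\rho^{h(v)})$ for some $\rho\in(1,\sqrt b)$.

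\emph{Predictors.} The predictor of a node $u$ runs its own search at $\theta=1/2$, calling \textsc{Step}$(u)$ while $u$ is open. It predicts that the side with the smaller proof number wins. By Lemma~\ref{lem:adm}, the winner's number is at most $Z_u$, so the prediction is right if $u$ is closed. If $u$ is open after $n\ge Z_u^2$ steps, Lemma~\ref{lem:area} gives $P_u^+P_u^-\ge n+1>Z_u^2$, and the prediction is again right.

\emph{The solver.} A \emph{tick} is one expansion, one predictor step, one leaf check or an idle move. It costs at most $b$. Define a resumable process $\textsc{Prove}^s(v)$ as follows.
\begin{itemize}
\item At a leaf, halt if $s$ wins, and otherwise idle forever.
\item At an opponent's node, expand it, run $\textsc{Prove}^s$ on each child in turn, and halt when all have halted.
\item At a node of side $s$ with $h(v)=h$, expand it and proceed in rounds. In each round, advance every child's predictor by one step. Then give $h^2$ ticks to $\textsc{Prove}^s(u)$, where $u$ is the first child predicted to be won by $s$, if there is one. Halt when a child's process halts.
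\end{itemize}
The process halts only with a complete winning strategy checked at the leaves, so it never errs.

Suppose $s$ wins at $v$, and let $T_v$ be the number of ticks used. At an opponent's node, $T_v=1+\sum_uT_u$. At a node of side $s$, every round numbered at least $\max_uZ_u^2$ serves the first winning child $u^*$. Hence
\[
T_v\le1+(b+h^2)\Bigl(1+\sum_{u\in\Ch(v)}Z_u^2\Bigr)+\Bigl(1+\frac b{h^2}\Bigr)T_{u^*}.
\]
Take expectations and unroll over $\Sigma_v$, which has $O(b^{(D-h)/2})$ nodes of height $h$. Since $\prod_{h\ge1}(1+b/h^2)<\infty$ and $\rho<\sqrt b$,
\[
\E T_v=O\Bigl(\sum_{h\ge0}b^{(D-h)/2}(h+1)^2\rho^h\Bigr)=O(b^{D/2}).
\]
Finally, for each action $a$, alternate ticks of $\textsc{Prove}^+(a)$ and $\textsc{Prove}^-(a)$ until one halts. \qed

\end{document}
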